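\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Osc}{Osc}

\begin{document}

\title[Worst-case weak Poincar\'e inequalities]{Worst-case weak Poincar\'e inequalities for perturbed measures.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper continues the study, by Cattiaux, Cordero-Encinar and Guillin, of weak Poincar\'e inequalities for a perturbation $d\mu\propto e^{-U}d\nu$ of an absolutely continuous probability measure on $\mathbb R^d$. We bound the rate function of $\mu$, for any measurable $U$ and with dimension free constants, in terms of $U$, of the rate function of $\nu$, and of a set carrying half of the mass of $\nu$. When $d\geq3$, $U$ is continuous and this set is a ball, we show that for small values of the defect the bound is attained in the worst case over $\nu$, up to constants and to a factor arbitrarily close to $1$ in the rate of $\nu$. We deduce optimal worst-case exponents, for $d\geq2$, for logarithmic perturbations of Cauchy type rates, for the perturbation $\gamma|x|^\alpha$ of Subbotin type rates of order $\alpha$, and for lower bounded Lipschitz perturbations which are too large to preserve a Poincar\'e inequality.
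\end{abstract}

\maketitle

\section{Introduction}

Weak Poincar\'e inequalities, introduced by R\"ockner and Wang \cite{RW}, govern the convergence to equilibrium of reversible diffusions without a spectral gap. Let $\beta:(0,1]\to(0,\infty)$ be non-increasing. An absolutely continuous probability measure $\nu$ on $\mathbb R^d$ satisfies such an inequality with \emph{rate} $\beta$ if
\begin{equation}\label{eqWP}
\Var_\nu(f)\leq\beta(s)\int|\nabla f|^2d\nu+s\,\Osc^2(f)
\end{equation}
for all $s\in(0,1]$ and all bounded Lipschitz $f$, where $\Osc(f)=\sup f-\inf f$. By mollification it is enough to consider smooth $f$. We write $\beta_\nu(s)\in[0,+\infty]$ for the best constant in \eqref{eqWP} at a given defect $s>0$. A constant rate corresponds to the usual Poincar\'e inequality. Generalized Cauchy distributions have polynomial rates, and heavy tailed Subbotin distributions have logarithmic ones \cite{CGGR}.

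\medskip
\noindent\textbf{The perturbation problem.}
Given a Borel function $U:\mathbb R^d\to\mathbb R$, set
\begin{equation}\label{eqmu}
d\mu=Z^{-1}e^{-U}d\nu,\qquad Z=\int e^{-U}d\nu<+\infty .
\end{equation}
What does \eqref{eqWP} imply for $\beta_\mu$? Since \eqref{eqWP} is translation invariant, one also has to locate $\nu$ with respect to $U$, for instance through a median $med_\nu$ of $|x|$. Our aim is to find the best bound that these data allow.

\subsection{Known perturbation results}

Bounded perturbations are handled by the argument of Holley and Stroock \cite{HS}. Unbounded ones are considered under strong integrability assumptions in Theorem 6.1 of \cite{RW}. Related results are in \cite{Aida}, in \cite{CGG} for weak log-Sobolev inequalities, and in \cite{CWW} for non-local Dirichlet forms. If $\nu$ has a finite Poincar\'e constant $C_P$ and $U$ is $L$-Lipschitz with $L^2C_P<4$, then $\mu$ satisfies a Poincar\'e inequality by Theorem 2.1 of \cite{CG}.

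The closest result to ours is Theorem 2.5 of Cattiaux, Cordero-Encinar and Guillin \cite{CCG}. For smooth potentials, with $Z=1$ and $U\geq m_U=U(0)$, it reads
\begin{equation}\label{eqCCG}
\begin{gathered}
\beta_\mu(s)\leq2\,e^{\Osc_{B(0,R)}U}\,\beta(e^{m_U}s/7),\\
R=1+med_\nu+4\sqrt{\beta(v)}\,\ln(1/v),\qquad v=\frac{s}{1+2\beta(s)} .
\end{gathered}
\end{equation}
The authors point out that this bound is not optimal. A comparison of densities on a ball is also used in Theorem A.1 of \cite{OHKSC}, for a reference measure with a spectral gap.

\subsection{From the oscillation on a ball to traps}

The bound \eqref{eqCCG} pays the full price $e^{U(y)-U(x)}$ for any two points of a large ball. The following picture suggests what the right price should be. Imagine that $\nu$ has a pocket of mass $m$ near $x$, linked to the bulk by a thin channel passing through $y$, and that the mass lying behind $y$ is $u$. Inequality \eqref{eqWP} allows the part of the channel between $x$ and $y$ to have length about
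\begin{equation}\label{eqell}
\ell(m,u)=\frac12\int_m^u\sqrt{\beta(t)}\,\frac{dt}{t},
\end{equation}
and the remaining part to have length about $\ell(u,1)$. It also allows a bottleneck of resistance about $\beta(u)/u$ at $y$. After the perturbation, the product of the mass of the pocket and of this resistance is
$$\beta(u)\,\frac mu\,e^{U(y)-U(x)} .$$
We call such a configuration a \emph{trap}, and this number its \emph{depth}. The factor $m/u$ discounts the pairs of points that are far apart. We shall prove that deep traps are the only obstruction to a weak Poincar\'e inequality for $\mu$, and that they can be realized.

\subsection{Outline and contributions}

In Section \ref{secupper} we define from the traps a function $\Gamma_\lambda$, where the parameter $\lambda$ multiplies the length \eqref{eqell}. Our results are the following.

(i) For every $\lambda>1$ and every $U$, $\beta_\mu(Cs/Z)\leq C\,\Gamma_\lambda(s)$, where $C$ depends only on $\lambda$ (Theorem \ref{thmupper}). Neither smoothness nor a lower bound on $U$ is needed. Up to numerical constants and for small $s$, this contains \eqref{eqCCG} with a smaller ball.

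(ii) For every $\lambda<1$, every rate $\beta$, every continuous $U$ and every small $s$, the reverse inequality holds in the worst case over $\nu$, provided $d\geq3$ and $\nu$ is located by a ball (Theorem \ref{thmlower} in Section \ref{seclower}). A version involving a single trap holds for $d=2$.

(iii) The resulting exponents can be computed. Write the bounds as $s^{-\rho+o(1)}$.
\begin{itemize}
\item For the Cauchy rate $c_\alpha s^{-2/\alpha}$ and $0\leq U\leq\gamma\ln(1+|x|)$, the optimal exponent is $(2+\gamma)/\alpha$. Example 2.7 of \cite{CCG} gives $(2+\gamma)/\alpha+2\gamma/\alpha^2$.
\item For the Subbotin type rate $4\alpha^{-2}\ln^{2(1-\alpha)/\alpha}(e/s)$, $0<\alpha\leq1$, and $U=\gamma|x|^\alpha$, $\gamma>0$, the worst-case exponent in dimension $d\geq2$ is $\max_{0\leq z\leq1/2}[(1-z)^\alpha+\gamma z^\alpha]-1$. The bound \eqref{eqCCG} gives $(8/\alpha)^\alpha\gamma$.
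\item For a Poincar\'e inequality and lower bounded $L$-Lipschitz perturbations with $L^2C_P\geq4$, the worst-case exponent in dimension $d\geq2$ is $(L\sqrt{C_P}-2)/4$.
\end{itemize}
Section \ref{secmore} also contains a converse to the Holley--Stroock principle.

Optimality in (ii) refers to the class of all reference measures with the given rate and location. Further information on $\nu$, such as the Lyapunov function used in Theorem 2.11 of \cite{CCG}, can of course lead to better rates.

The proofs use several classical devices: exponential weights in the manner of Agmon \cite{Agmon}, the iterated enlargements of Gromov and Milman \cite{GM}, Hardy's inequality, and the truncation argument of Maz'ya \cite{Maz}, which was adapted to weak inequalities in \cite{BCR}. The main new steps are the localization of the energy in Lemma \ref{lemlocal}, its summation over the levels of $U$, and the construction of Section \ref{seclower}.

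\section{A general perturbation theorem.}\label{secupper}

Fix a rate $\beta$, a Borel function $U$ and a non-empty Borel set $K\subset\mathbb R^d$. Throughout we write $h=e^{-U}$. The distance to a set $A$ is denoted by $d_A$, we set $A^r=\{d_A<r\}$, and balls are closed.

For $\lambda>0$, a \emph{$\lambda$-trap} is a quadruple $(x,y,m,u)$ with $x,y\in\mathbb R^d$, $0<m\leq u\leq1$ and
\begin{equation}\label{eqtrap}
|x-y|\leq\lambda\,\ell(m,u),\qquad d_K(y)\leq\lambda\,\ell(u,1).
\end{equation}
Its \emph{depth} is
$$D=\beta(u)\,\frac mu\,\frac{h(x)}{h(y)} .$$
For $b>0$, $t\in(0,1]$ and $s>0$, define
\begin{gather*}
H_b(t)=\sup\{h(x)\;;\;(x,y,m,u)\textrm{ is a $\lambda$-trap with }m\geq t\textrm{ and }D>b\},\\
S_\lambda(b)=\int_0^1H_b(t)\,dt,\qquad\Gamma_\lambda(s)=\inf\{b>0\;;\;S_\lambda(b)\leq s\},
\end{gather*}
with $\sup\emptyset=0$ and $\inf\emptyset=+\infty$. The function $H_b$ is non-increasing, hence measurable. One should think of $S_\lambda(b)$ as the largest perturbed mass that the traps deeper than $b$ can hold. Notice that $\lambda^2\Gamma_\lambda$ is the function $\Gamma_1$ associated with the rate $\lambda^2\beta$.

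\begin{theorem}\label{thmupper}
For every $\lambda>1$ there is a constant $C_\lambda$, depending only on $\lambda$, with the following property. Let $\nu$ be an absolutely continuous probability measure satisfying \eqref{eqWP} and $\nu(K)\geq1/2$, and let $\mu$ be given by \eqref{eqmu}. Then for all $b>0$ with $S_\lambda(b)<+\infty$ and all bounded Lipschitz $f$,
\begin{equation}\label{eqmain}
\Var_\mu(f)\leq C_\lambda\left(b\int|\nabla f|^2d\mu+\frac{S_\lambda(b)}{Z}\,\Osc^2(f)\right).
\end{equation}
In particular $\beta_\mu(C_\lambda s/Z)\leq C_\lambda\,\Gamma_\lambda(s)$ for all $s>0$.
\end{theorem}

We need three lemmas, which concern $\nu$ only. Put $\kappa=\sqrt\lambda$ and let $N$ be a large number, depending only on $\kappa$, such that $N^{1-1/\kappa}\geq8$. For $j\geq1$ set
\begin{gather*}
\beta_j=\beta(N^{-j-1}),\qquad\tilde r_j=\frac\kappa2\sqrt{\beta_j}\,\ln N,\\
r_1=2\tilde r_1,\qquad r_j=\tilde r_j\quad(j\geq2),\qquad R_j=r_1+\dots+r_j .
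\end{gather*}
The sequences $(\beta_j)$ and $(\tilde r_j)$ are non-decreasing. The first lemma is a local form of the measure--capacity inequality in Theorem 1 of \cite{BCR}.

\begin{lemma}\label{lemstep}
If $N$ is large enough, depending only on $\kappa$, the following holds for all $j\geq1$. Let $A$ be a Borel set with $\nu(A)\geq N^{-j}/2$, and let $g$ be Lipschitz with $\mathbf 1_A\leq g\leq1$ and
$$\nu(A^{r_j}\cap\{g>0\})\leq\min(N^{1-j},1/2).$$
Then $\beta_j\int_{A^{r_j}}|\nabla g|^2d\nu\geq4N^{-j-1}$.
\end{lemma}

The proof is deferred to Appendix \ref{appupper}. From now on $N$ is fixed.

Taking $g=1$, we see that $\nu(A)\geq N^{-j}$ implies $\nu(A^{r_j})>\min(N^{1-j},1/2)$. By iteration $\nu(A^{R_j})>1/2$, so that $A^{R_j}$ meets $K$. This is impossible for $A=\{d_K\geq R_j\}$. We thus have the following variant of Theorem 8 in \cite{BCR}:
\begin{equation}\label{eqconc}
\nu(d_K\geq R_j)<N^{-j},\qquad j\geq1 .
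\end{equation}

The next lemma says where a function has to spend its energy.

\begin{lemma}\label{lemlocal}
Let $n\geq1$ and let $A$ be a Borel set with $\nu(A)\geq N^{-n}$. Let $f$ be Lipschitz with $\mathbf 1_A\leq f\leq1$ and $\nu(f>0)\leq1/2$. Then there is $j\in\{1,\dots,n\}$ such that
\begin{equation}\label{eqlocal}
N^{-n}\leq4N\,(4/N)^{n-j}\,\beta_j\int_\Omega|\nabla f|^2d\nu,\quad\textrm{where}\quad\Omega=A^{r_j+\dots+r_n}\cap K^{R_{j+2}} .
\end{equation}
\end{lemma}

\begin{proof}
Define $A_n=A$ and, for $j=n,\dots,1$,
$$A_{j-1}=A_j^{r_j}\cap\{f>2^{j-1-n}\}.$$
Then $f\geq2^{j-n}$ on $A_j$, all these sets have measure at most $1/2$, and $A_j^{r_j}\subset A^{r_j+\dots+r_n}$. Since $\nu(A_n)\geq N^{-n}$ and $\nu(A_0)<1$, there is $j\in\{1,\dots,n\}$ with
$$\nu(A_j)\geq N^{-j}\quad\textrm{and}\quad\nu(A_{j-1})<N^{1-j}.$$
For this $j$ introduce
$$F=\min\big(1,(2^{n-j+1}f-1)_+\big),\qquad\chi=\min\big(1,(R_{j+2}-d_K)_+/r_{j+2}\big).$$
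By \eqref{eqconc}, $\nu(\chi<1)\leq N^{-j-1}$. Since $r_{j+2}\geq\sqrt{\beta_j}$, it follows that $\beta_j\int|\nabla\chi|^2d\nu\leq N^{-j-1}$. It also follows that $E=A_j\cap\{\chi=1\}$ has measure at least $N^{-j}/2$.

The function $g=F\chi$ satisfies $\mathbf 1_E\leq g\leq1$ and $E^{r_j}\cap\{g>0\}\subset A_{j-1}$, so that Lemma \ref{lemstep} applies to $E$ and $g$. Almost everywhere on $E^{r_j}$ we have $|\nabla g|\leq2^{n-j+1}\mathbf 1_\Omega|\nabla f|+|\nabla\chi|$. Therefore
$$2N^{-(j+1)/2}\leq2^{n-j+1}\Big(\beta_j\int_\Omega|\nabla f|^2d\nu\Big)^{1/2}+N^{-(j+1)/2},$$
which is \eqref{eqlocal}.
\end{proof}

\begin{lemma}\label{lemtrap}
Let $1\leq j\leq n$ and let $\Omega$ be as in \eqref{eqlocal}. For every $y\in\Omega$ there is a $\lambda$-trap $(x,y,m,u)$ with $x\in A$, $m=N^{-n-7}$ and
$$\beta(u)\,\frac mu\geq\beta_j\,N^{-2-(n-j)/\kappa}.$$
\end{lemma}

\begin{proof}
Pick $x\in A$ with $|x-y|<r_j+\dots+r_n$ and put $v=N^{-j-5}$. Since $\beta$ is non-increasing, $\tilde r_l\leq\kappa\,\ell(N^{-i-1},N^{-i})$ whenever $i\geq l+1$. Using this with $i=l+5$ and with $i=l+1$, we get
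$$|x-y|\leq\sum_{l=j}^{n+1}\tilde r_l\leq\kappa\,\ell(m,v),\qquad d_K(y)\leq\sum_{l=1}^{j+3}\tilde r_l\leq\kappa\,\ell(v,1).$$
Let $u=m(v/m)^{1/\kappa}\in[m,v]$. The function $z\mapsto\ell(m,me^z)$ is concave and vanishes at $0$, hence $\ell(m,v)\leq\kappa\,\ell(m,u)$. As $\kappa^2=\lambda$, \eqref{eqtrap} holds. Finally $\beta(u)\geq\beta_j$ and $m/u=N^{-(n-j+2)/\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmupper}]
We first show that, for $f$ Lipschitz with $0\leq f\leq1$ and $\nu(f>0)\leq1/2$,
\begin{equation}\label{eqcap}
\int_{\{f=1\}}h\,d\nu\leq16N^4\,b\int|\nabla f|^2h\,d\nu+2N^8S_\lambda(b).
\end{equation}
We shall use the elementary bounds
\begin{equation}\label{eqdyadic}
z\leq\sum_{k\in\mathbb Z}2^k\,\mathbf 1_{z\geq2^k}\leq2z,\qquad z\geq0 .
\end{equation}
Put $E_k=\{f=1\}\cap\{h\geq2^k\}$. The left hand side of \eqref{eqcap} is at most $\sum_k2^k\nu(E_k)$. We discard the indices with $\nu(E_k)=0$, and for the others we define $n_k\geq1$ by
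$$N^{-n_k}\leq\nu(E_k)<N^{1-n_k}.$$
The sets $E_k$ decrease, so $n_k$ is non-decreasing in $k$. Call $k$ \emph{bad} if some $\lambda$-trap $(x,y,m,u)$ with $x\in E_k$ and $m=N^{-n_k-7}$ has depth larger than $b$, and \emph{good} otherwise.

If $k$ is bad, then $H_b\geq2^k$ on $(0,N^{-n_k-7}]$, an interval of length at least $N^{-8}\nu(E_k)$. By \eqref{eqdyadic},
\begin{equation}\label{eqbad}
\sum_{k\textrm{ bad}}2^k\nu(E_k)\leq N^8\int_0^1\sum_k2^k\,\mathbf 1_{H_b(t)\geq2^k}\,dt\leq2N^8S_\lambda(b).
\end{equation}

If $k$ is good, let $j_k$ and $\Omega_k$ be given by Lemma \ref{lemlocal} applied to $E_k$ and $n_k$, and set $i_k=n_k-j_k\geq0$. Then
\begin{equation}\label{eqgood}
\sum_{k\textrm{ good}}2^k\nu(E_k)\leq4N^2\int w\,|\nabla f|^2d\nu,\qquad w=\sum_{k\textrm{ good}}(4/N)^{i_k}\,2^k\beta_{j_k}\mathbf 1_{\Omega_k}.
\end{equation}
To bound $w(y)$, fix $y$ and $i\geq0$, and consider the good indices $k$ such that $y\in\Omega_k$ and $i_k=i$. For each of them, the trap given by Lemma \ref{lemtrap} has depth at most $b$ and satisfies $h(x)\geq2^k$. Hence
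$$2^k\beta_{j_k}\leq N^{2+i/\kappa}\,b\,h(y).$$
Along these indices $j_k=n_k-i$ is non-decreasing, so $2^k\beta_{j_k}$ at least doubles from one index to the next. The sum of these terms is therefore at most $2N^{2+i/\kappa}\,b\,h(y)$. Summing over $i$ and using $N^{1-1/\kappa}\geq8$,
$$w(y)\leq2N^2\,b\,h(y)\sum_{i\geq0}\big(4N^{1/\kappa-1}\big)^i\leq4N^2\,b\,h(y).$$
Together with \eqref{eqbad} and \eqref{eqgood}, this proves \eqref{eqcap}.

We conclude by truncation. Let $f$ be Lipschitz with $\Osc(f)=1$, let $a$ be a $\nu$-median of $f$, and let $g$ be either $(f-a)_+$ or $(a-f)_+$. Then $g^2\leq\sum_{i\geq1}4^{1-i}\mathbf 1_{g\geq2^{-i}}$. Applying \eqref{eqcap} to $\min(1,(2^{i+1}g-1)_+)$, we obtain
\begin{align*}
\int g^2h\,d\nu&\leq\sum_{i\geq1}4^{1-i}\Big(16N^4\,b\,4^{i+1}\int_{\{2^{-i-1}<g<2^{-i}\}}|\nabla f|^2h\,d\nu+2N^8S_\lambda(b)\Big)\\
&\leq256N^4\,b\int_{\{g>0\}}|\nabla f|^2h\,d\nu+\frac83N^8S_\lambda(b).
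\end{align*}
Adding the two choices of $g$ and using $Z\Var_\mu(f)\leq\int(f-a)^2h\,d\nu$, we get \eqref{eqmain} with $C_\lambda=6N^8$.
\end{proof}

If one simply drops the factor $m/u$ in the depth, one obtains a statement of the same form as \eqref{eqCCG}.

\begin{corollary}\label{corball}
Let $\nu$ satisfy \eqref{eqWP}, let $U$ be locally bounded with $Z=1$, and let $\lambda>1$. Put $R(t)=med_\nu+\lambda\,\ell(t,1)$. Then for $t\in(0,1]$, whenever the integral below is finite,
$$\beta_\mu\Big(C_\lambda\int_0^t\sup_{B(0,R(v))}e^{-U}\,dv\Big)\leq C_\lambda\,e^{\Osc_{B(0,R(t))}U}\,\beta(t).$$
In particular, if $U\geq m_U$ and $s\leq1$, the right hand side with $t=e^{m_U}s/C_\lambda$ bounds $\beta_\mu(s)$.
\end{corollary}

\begin{proof}
Take $K=B(0,med_\nu)$ and $b=e^{\Osc_{B(0,R(t))}U}\beta(t)$. Every $\lambda$-trap satisfies $|x|,|y|\leq R(m)$. Hence $H_b(v)\leq\sup_{B(0,R(v))}h$ for all $v$, and $H_b(v)=0$ for $v\geq t$.
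\end{proof}

With $\lambda=2$ we have $R(t)\leq med_\nu+\sqrt{\beta(t)}\ln(1/t)$. For $t=e^{m_U}s/C_2$ and small $s$, this is less than the radius in \eqref{eqCCG}. Indeed, if $\beta$ is unbounded, the number $v$ in \eqref{eqCCG} is eventually smaller than $t$, and otherwise the ratio of the two expressions tends to $1/4$. On the other hand, the constants $2$ and $7$ are replaced by a larger universal one.

\begin{example}\label{excauchy}
\textbf{Generalized Cauchy distribution.}

Let $\nu$ satisfy \eqref{eqWP} with $\beta(t)=c_\alpha t^{-2/\alpha}$, $\alpha>0$. This is the case of $\nu_\alpha(dx)\propto(1+|x|^2)^{-(\alpha+d)/2}dx$, see Proposition 4.9 of \cite{CGGR}. Assume that
$$-M-\gamma_-\ln(1+|x|)\leq U(x)\leq M+\gamma_+\ln(1+|x|)$$
for some $M\geq0$, $\gamma_+\geq0$ and $0\leq\gamma_-<\alpha$, and that $Z=1$. Here $R(t)=O(t^{-1/\alpha})$. The integral in Corollary \ref{corball} is thus $O(t^{1-\gamma_-/\alpha})$, and the right hand side is $O(t^{-(2+\gamma_++\gamma_-)/\alpha})$. Hence
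\begin{equation}\label{eqcauchy}
\beta_\mu(s)=O\big(s^{-(2+\gamma_++\gamma_-)/(\alpha-\gamma_-)}\big).
\end{equation}
For $\gamma_-=0$, the exponent in Example 2.7 (1) of \cite{CCG} is larger by $2\gamma_+/\alpha^2$. Potentials which are not bounded below are not covered by \eqref{eqCCG}.

The order \eqref{eqcauchy} is attained by $\nu_\alpha$ itself, in every dimension. Up to an additive constant take $U(x)=\vartheta(|x|)\ln(1+|x|)$, where $\vartheta$ is smooth, vanishes near $0$, takes its values in $[-\gamma_-,\gamma_+]$, and equals $\gamma_+$ on $[R,2R]$ and $-\gamma_-$ on $[3R,4R]$ for all $R=8^n$, $n\geq1$. The function $\min(1,(|x|/R-1)_+)$ has $\mu$-variance at least $cR^{\gamma_--\alpha}$ and $\mu$-energy at most $CR^{-2-\alpha-\gamma_+}$. Therefore $\beta_\mu(cR^{\gamma_--\alpha}/2)\geq c'R^{2+\gamma_++\gamma_-}$, and the claim follows since $\beta_\mu$ is monotone.
\hfill$\diamondsuit$
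\end{example}

For slowly growing rates the factor $m/u$ matters. It allows us to go past the threshold $L^2C_P=4$ of \cite{CG}.

\begin{corollary}\label{corlip}
Let $\nu$ be absolutely continuous and satisfy a Poincar\'e inequality with constant $C_P$. Let $U$ be $L$-Lipschitz and bounded below, with $\gamma:=L\sqrt{C_P}/2\geq1$. Let $\bar U$ be a $\nu$-median of $U$ and $\Delta=\bar U-\inf U$. Then for all $\lambda>1$ and $t\in(0,1]$,
$$\beta_\mu(2C_\lambda e^\Delta t)\leq C_\lambda\,C_P\,e^{\Delta/2}\,t^{-(\lambda\gamma-1)/2}.$$
\end{corollary}

\begin{proof}
Take $\beta=C_P$ and $K=\{U\leq\bar U\}$. For a $\lambda$-trap, \eqref{eqtrap} shows that $\eta=U(y)-U(x)$ satisfies
$$\eta\leq\lambda\gamma\ln(u/m)\quad\textrm{and}\quad\eta\leq\Delta+\lambda\gamma\ln(1/u).$$
Using the first inequality and then the average of the two,
$$\ln\frac D{C_P}=\eta-\ln\frac um\leq\Big(1-\frac1{\lambda\gamma}\Big)\eta\leq\frac\Delta2+\frac{\lambda\gamma-1}2\ln\frac1m .$$
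Hence $S_\lambda(b)\leq t\,e^{-\inf U}$ for $b=C_Pe^{\Delta/2}t^{-(\lambda\gamma-1)/2}$. It remains to notice that $Z\geq e^{-\bar U}/2$.
\end{proof}

\begin{remark}\label{remweight}
\textbf{Weighted inequalities.} Let $\omega\geq1$ be continuous, and replace the euclidean distance by the one with length element $|dx|/\omega$. Distance functions are then still Lipschitz and satisfy $\omega|\nabla d_A|\leq1$ almost everywhere. Apart from the triangle inequality, we used nothing else about the distance. Theorem \ref{thmupper} and Corollary \ref{corlip} thus hold with $\omega|\nabla f|$ in place of $|\nabla f|$. For smooth $U$ bounded below, this gives a weak weighted inequality when $4\leq C_{P,\omega}(\nu)\sup\omega^2|\nabla U|^2<+\infty$, where $C_{P,\omega}(\nu)$ is the weighted Poincar\'e constant. This range is excluded in Proposition 3.3 (2a) of \cite{CCG}.
\hfill$\diamondsuit$
\end{remark}

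\section{Optimality of the rate.}\label{seclower}

We now show that Theorem \ref{thmupper} is reversed as soon as $\lambda<1$.

\begin{theorem}\label{thmlower}
Let $0<\lambda<1$, let $\beta$ be any rate, let $U$ be continuous and let $K=B(0,r_0)$ with $r_0>0$. There is $c>0$, depending only on $\lambda$ and $r_0^2/\beta(1)$, with the following property. Let $0<s\leq e^{-U(0)}$ and $b>0$, and assume that
\begin{enumerate}
\item either $d\geq3$ and $b<\Gamma_\lambda(s)$,
\item or $d\geq2$ and some $\lambda$-trap satisfies $D>b$ and $m\,e^{-U(x)}\geq s$.
\end{enumerate}
Then there is a probability measure $\nu$ with a smooth positive density, satisfying \eqref{eqWP}, $\nu(K)\geq1/2$ and $Z<+\infty$, such that
$$\beta_\mu(cs/Z)\geq c\,b .$$
\end{theorem}

The measure will be a regularization of a measure carried by a star, with one arm for each selected trap. Extend $\beta$ by $\beta(t)=\beta(1)$ for $t\geq1$, and extend $\ell$ accordingly. Fix $\theta\in(0,1/2]$, depending only on $\lambda$, such that
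$$q:=\frac{\lambda^2}{(1-\theta)^2}+\frac\theta{1-\theta}<1,$$
and put $T=\exp\big(1+2r_0/(\lambda\sqrt{\beta(1)})\big)$, so that $\lambda\,\ell(1,T)>r_0$. The following lemma deals with one arm.

\begin{lemma}\label{lemarm}
Let $0<a<u-\delta<u\leq1$, $J=[u-\delta,u]$, and $\pi(dt)=(a/t)^\theta dt$ on $(0,T]$. Let $\varphi:[0,T]\to\mathbb R^d$ be Lipschitz, constant on $[0,a]$, with $\varphi(T)=0$ and, almost everywhere,
\begin{equation}\label{eqspeed}
|\varphi'|^2=\frac{\theta\,\beta(u)}{u\,\delta}\ \textrm{ on }J,\qquad|\varphi'(t)|\leq\frac{\lambda\sqrt{\beta(t)}}{2t}\ \textrm{ outside }J .
\end{equation}
Then for every bounded $C^1$ function $g$ and every $\sigma\in(0,1]$,
$$\int(g\circ\varphi-g(0))^2d\pi\leq q\,\beta(\sigma)\int|\nabla g|^2\circ\varphi\;d\pi+2a^\theta\sigma^{1-\theta}\,\mathbf 1_{a<\sigma}\,\Osc^2(g).$$
\end{lemma}

The proof is deferred to Appendix \ref{applower}.

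\begin{proof}[Proof of Theorem \ref{thmlower}]
\emph{Choice of the traps.} We claim that there are a finite set $I$ of non-negative integers and $\lambda$-traps $(x_k,y_k,m_k,u_k)$, $k\in I$, with $m_k\in(2^{-k-1},2^{-k}]$, such that
\begin{equation}\label{eqchoice}
\beta(u_k)\frac{m_k}{u_k}\frac{h(x_k)}{h(y_k)}>b\quad\textrm{and}\quad M:=\sum_{k\in I}m_kh(x_k)>\frac s2 .
\end{equation}
In case (2) a single trap is enough. In case (1), let $h_k$ be the supremum of $h(x)$ over the $\lambda$-traps with $D>b$ and $m\in(2^{-k-1},2^{-k}]$. Then $H_b\leq\sum_kh_k\mathbf 1_{(0,2^{-k}]}$, so that $\sum_k2^{-k}h_k\geq S_\lambda(b)>s$. The claim follows.

Put $a_k=m_k/2$. By \eqref{eqtrap} and the choice of $T$,
\begin{equation}\label{eqstrict}
|x_k-y_k|<\lambda\,\ell(a_k,u_k),\qquad|y_k|<\lambda\,\ell(u_k,T).
\end{equation}
From now on we only use \eqref{eqchoice} and \eqref{eqstrict}, which are stable under small displacements of the points because $h$ is continuous. We may thus assume that $0$ and the points $x_k,y_k$ are in general position. Since $d\geq3$, or $d\geq2$ and there is only one trap, the broken lines $[x_k,y_k]\cup[y_k,0]$ are then simple and meet each other only at $0$.

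\emph{The star.} Let $\delta>0$ be small and $J_k=[u_k-\delta,u_k]$. Choose a path $\varphi_k$ which stays at $x_k$ during $[0,a_k]$, runs monotonically along $[x_k,y_k]$ during $[a_k,u_k]$ and along $[y_k,0]$ during $[u_k,T]$, and satisfies \eqref{eqspeed} with $u=u_k$. This is possible for small $\delta$ by \eqref{eqstrict}, because the length
$$L_k=\big(\theta\,\delta\,\beta(u_k)/u_k\big)^{1/2}$$
of the segment $\varphi_k(J_k)$ tends to $0$ with $\delta$. We also take $\delta$ so small that $h\leq2h(y_k)$ on $\varphi_k(J_k)$.

Let $\nu_k$ be the image under $\varphi_k$ of the measure $(a_k/t)^\theta dt$ on $(0,T]$. Its total mass is at most $2Ta_k^\theta$, and it has an atom of mass at least $a_k$ at $x_k$. Since the $a_k$ belong to distinct dyadic intervals,
\begin{equation}\label{eqgeom}
\sum_{k\,;\,a_k<\sigma}a_k^\theta\leq\frac{2\sigma^\theta}{1-2^{-\theta}},\qquad\sigma\in(0,1].
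\end{equation}
Set $p_*=(1-2^{-\theta})/(16T)$ and $p=p_*s/(2M)\leq p_*$. By \eqref{eqgeom} with $\sigma=1$, the measure $p\sum_k\nu_k$ has mass at most $1/4$. Let $\bar\nu$ be the probability measure obtained by placing the remaining mass at $0$. Summing Lemma \ref{lemarm} over $k$ and using \eqref{eqgeom}, we get, for $g$ bounded and $C^1$ and for $\sigma\in(0,1]$,
\begin{equation}\label{eqstar}
\Var_{\bar\nu}(g)\leq\int(g-g(0))^2d\bar\nu\leq q\,\beta(\sigma)\int|\nabla g|^2d\bar\nu+\sigma\,\Osc^2(g).
\end{equation}

\emph{The test function.} Define $f$ on a small neighborhood of the star as follows. Near the middle half of $\varphi_k(J_k)$, it is a smooth function of the coordinate along this segment, which increases from $0$ on the side of $y_k$ to $1$ on the side of $x_k$, with slope at most $4/L_k$. Near the rest of the star it is locally constant. This is consistent because the arms are simple and meet only at $0$. Multiplying by a cutoff equal to $1$ near the star, we obtain a smooth compactly supported $f:\mathbb R^d\to[0,1]$ with $f(0)=0$ and $f(x_k)=1$.

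On $J_k$ we have $(a_k/t)^\theta\leq1$. Therefore, by \eqref{eqchoice},
\begin{equation}\label{eqenergy}
\int|\nabla f|^2h\,d\bar\nu\leq p\sum_k\frac{32\,\delta\,h(y_k)}{L_k^2}=\frac{32p}\theta\sum_k\frac{u_kh(y_k)}{\beta(u_k)}\leq\frac{32pM}{\theta b}=\frac{16p_*s}{\theta b}.
\end{equation}
The measure $h\bar\nu$ gives mass at least $pM/2=p_*s/4$ to $\{f=1\}$, and mass at least $3h(0)/4\geq p_*s/4$ to $\{f=0\}$. Hence
\begin{equation}\label{eqvar}
\inf_{z\in\mathbb R}\int(f-z)^2h\,d\bar\nu\geq\frac{p_*s}8 .
\end{equation}

\emph{Regularization.} Let $B(0,R)$ contain the star, and let $X$ have law $\bar\nu$. Let $Y$ be independent of $X$, with density proportional to $\exp(-|y|^2/2-\psi(|y|^2))$. Here $\psi$ is smooth, convex and non-decreasing, and grows so fast that
\begin{equation}\label{eqdom}
\mathbb E\Big[\max_{B(0,R+|Y|)}h\Big]<+\infty .
\end{equation}
The potential of $Y$ has Hessian at least the identity, so its Poincar\'e constant is at most $1$ by the Bakry--\'Emery criterion \cite{BGL}. For $0<\varepsilon\leq1$, the law $\nu$ of $X+\varepsilon Y$ has a smooth positive density, and $Z<+\infty$ by \eqref{eqdom}.

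If $g$ is bounded and Lipschitz, then $\tilde g=\mathbb E\,g(\cdot+\varepsilon Y)$ is bounded and $C^1$. Conditioning on $X$, then using \eqref{eqstar} and Jensen's inequality,
$$\Var_\nu(g)\leq\varepsilon^2\int|\nabla g|^2d\nu+\Var_{\bar\nu}(\tilde g)\leq\big(\varepsilon^2+q\beta(\sigma)\big)\int|\nabla g|^2d\nu+\sigma\,\Osc^2(g).$$
So $\nu$ satisfies \eqref{eqWP} as soon as $\varepsilon^2\leq(1-q)\beta(1)$. For small $\varepsilon$ we also have $\nu(K)\geq\frac34\mathbb P(\varepsilon|Y|\leq r_0)\geq\frac12$.

By \eqref{eqdom} and dominated convergence, the $\nu$-integrals of $h$, $fh$, $f^2h$ and $|\nabla f|^2h$ converge to their $\bar\nu$-integrals as $\varepsilon\to0$. For small $\varepsilon$, \eqref{eqvar} and \eqref{eqenergy} thus give
$$Z\Var_\mu(f)\geq\frac{p_*s}{10},\qquad Z\int|\nabla f|^2d\mu\leq\frac{20p_*s}{\theta b}.$$
Since $\Osc(f)=1$, the result follows with $c=\min(p_*/20,\theta/400)$.
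\end{proof}

\begin{remark}
The measure $\nu$ depends on $s$ and $b$. What Theorem \ref{thmlower} limits are the bounds which hold uniformly over the reference measures with a given rate and location, such as \eqref{eqCCG} and \eqref{eqmain}. In the plane different arms may cross, and we do not know whether case (1) remains true. We make no claim for $d=1$.
\hfill$\diamondsuit$
\end{remark}

\section{More on worst-case rates.}\label{secmore}

In this section $d\geq2$, $K=B(0,1)$, and $U$ is continuous and bounded below. Define
$$\beta^U(s)=\sup_\nu\beta_\mu(s),$$
where $\nu$ ranges over the absolutely continuous probability measures satisfying \eqref{eqWP} and $\nu(K)\geq1/2$. For all of them $\frac12\min_Kh\leq Z\leq\sup h$. Theorem \ref{thmupper} gives, for $\lambda>1$,
\begin{equation}\label{eqworstup}
\beta^U(Cs)\leq C\,\Gamma_\lambda(s),
\end{equation}
and Theorem \ref{thmlower} (2) gives, for $\lambda<1$ and every $\lambda$-trap of the form $(0,y,m,u)$,
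\begin{equation}\label{eqworstlow}
\beta^U(cm)\geq c\,\beta(u)\,\frac mu\,e^{U(y)} .
\end{equation}
Here and below, $c$ and $C$ depend only on $\lambda$, $\beta$ and $U$.

\begin{proposition}[Subbotin type rates]\label{propsub}
Let $0<\alpha\leq1$, $\gamma>0$,
$$\beta(t)=\frac4{\alpha^2}\ln^{2(1-\alpha)/\alpha}(e/t)\quad\textrm{and}\quad U(x)=\gamma|x|^\alpha .$$
Then
$$\lim_{s\to0}\frac{\ln\beta^U(s)}{\ln(1/s)}=\rho(\alpha,\gamma):=\max_{0\leq z\leq1/2}\big[(1-z)^\alpha+\gamma z^\alpha\big]-1 .$$
\end{proposition}

\begin{proof}
For $m\leq u$ write $P=\ln^{1/\alpha}(e/m)$ and $Q=\ln^{1/\alpha}(e/u)$. Then $\ell(m,u)=P-Q$ and $\ell(u,1)=Q-1$.

Let $\lambda>1$, $\gamma'=\gamma\lambda^\alpha$ and $\rho'=\rho(\alpha,\gamma')\geq0$. For a $\lambda$-trap put $\xi=d_K(x)/\lambda$ and $\zeta=d_K(y)/\lambda$, so that $\zeta\leq Q$ and $P\geq Q+|\zeta-\xi|$. We claim that
\begin{equation}\label{eqconcave}
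Q^\alpha+\gamma'\zeta^\alpha\leq(1+\rho')(P^\alpha+\gamma'\xi^\alpha).
\end{equation}
This is clear if $\xi\geq\zeta$. Otherwise we may replace $P$ by $Q+\zeta-\xi$. The right hand side is then concave in $\xi\in[0,\zeta]$, so only the endpoint $\xi=0$ has to be checked. There \eqref{eqconcave} follows from the definition of $\rho'$, with $z=\zeta/(Q+\zeta)\leq1/2$.

Set $w=mh(x)\leq u$. Since $U(y)\leq\gamma'\zeta^\alpha+\gamma$ and $U(x)\geq\gamma'\xi^\alpha$, \eqref{eqconcave} yields $e^{U(y)}/u\leq Cw^{-1-\rho'}$, and hence $D\leq C\beta(w)w^{-\rho'}$. Given $t\in(0,1]$, all the traps deeper than $b=C\beta(t)t^{-\rho'}$ therefore have $w<t$. It follows that $H_b(v)\leq\min(1,t/v)$ and $S_\lambda(b)\leq t\ln(e/t)$. By \eqref{eqworstup} the upper limit is at most $\rho'$, and we let $\lambda\downarrow1$.

Conversely, let $\lambda<1$ and $0\leq z<1/2$. For small $m$, define $u$ by $Q=(1-z)P$ and pick $y$ with $|y|=\lambda zP$. Then $(0,y,m,u)$ is a $\lambda$-trap, because $zP\leq Q-1$ when $P$ is large. By \eqref{eqworstlow},
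$$\beta^U(cm)\geq c\,\beta(1)\,(e/m)^{(1-z)^\alpha+\gamma\lambda^\alpha z^\alpha-1}.$$
It remains to let $m\to0$, then $\lambda\uparrow1$, and to optimize in $z$.
\end{proof}

\begin{example}
\begin{enumerate}
\item[]
\item[(1)] \textbf{Logarithmic rates.}

For $\alpha<1$, elementary calculus gives
$$\rho(\alpha,\gamma)=\begin{cases}\big(1+\gamma^{1/(1-\alpha)}\big)^{1-\alpha}-1&\textrm{if }\gamma\leq1,\\[2pt] 2^{-\alpha}(1+\gamma)-1&\textrm{if }\gamma\geq1.\end{cases}$$
The exponents given by \eqref{eqCCG} and by Corollary \ref{corball} (as $\lambda\downarrow1$) are $(8/\alpha)^\alpha\gamma$ and $\gamma$. Both are linear in $\gamma$, whereas $\rho(\alpha,\gamma)\sim(1-\alpha)\gamma^{1/(1-\alpha)}$ as $\gamma\to0$.
\item[]
\item[(2)] \textbf{Poincar\'e inequality.}

For $\alpha=1$ we have $C_P=4$, $L=\gamma$ and $\rho(1,\gamma)=(\gamma-1)_+/2$. By scaling, the limiting exponent $(L\sqrt{C_P}-2)/4$ in Corollary \ref{corlip} cannot be lowered.
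\end{enumerate}
\hfill$\diamondsuit$
\end{example}

A Poincar\'e inequality is preserved by some unbounded perturbations, namely the small Lipschitz ones. Our last result shows that, uniformly in $\nu$, nothing similar happens for an unbounded doubling rate.

\begin{proposition}[Converse to the Holley--Stroock principle]
Assume that $\beta$ is unbounded and that $\sup_t\beta(t/2)/\beta(t)<+\infty$. Let $d\geq2$ and let $U$ be continuous and bounded below. Then $\beta^U(s)=O(\beta(s))$ as $s\to0$ if and only if $U$ is bounded.
\end{proposition}

\begin{proof}
If $U$ is bounded, then $S_\lambda(e^{\Osc U}\beta(t))\leq t\sup h$, and we conclude by \eqref{eqworstup} and the doubling property.

Conversely, fix $y\in\mathbb R^d$. As $m\to0$, both $\ell(m,2m)\geq\frac{\ln2}2\sqrt{\beta(2m)}$ and $\ell(2m,1)$ tend to infinity. Hence $(0,y,m,2m)$ is a $\frac12$-trap for small $m$. By \eqref{eqworstlow} and the doubling property,
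$$\liminf_{s\to0}\frac{\beta^U(s)}{\beta(s)}\geq c\,e^{U(y)},$$
with $c>0$ independent of $y$. If the left hand side is finite, $U$ is bounded above.
\end{proof}

\appendix

\section{Proofs of Section \ref{secupper}}\label{appupper}

\noindent\textbf{Proof of Lemma \ref{lemstep}}
\begin{proof}
Let $\tau=\kappa^{-1/2}$ if $j\geq2$ and $\tau=\kappa^{-1/2}/2$ if $j=1$, and put $\eta=\tau/\sqrt{\beta_j}$. In both cases
$$\varepsilon:=e^{-\eta r_j}=N^{-\sqrt\kappa/2}.$$
Write $V=A^{r_j}\cap\{g>0\}$ and $p=\nu(V)$, and let $\|\cdot\|$ be the norm of $\mathbb L^2(\nu)$. The function
$$G=g\,(e^{-\eta d_A}-\varepsilon)_+$$
is Lipschitz, takes its values in $[0,1]$ and vanishes outside $V$. By the Cauchy--Schwarz inequality, $\Var_\nu(G)\geq(1-p)\|G\|^2$. Moreover, almost everywhere,
$$|\nabla G|\leq\mathbf 1_V|\nabla g|+\eta\,(G+\varepsilon\mathbf 1_V).$$
Apply \eqref{eqWP} to $G$ with $s=N^{-j-1}$ and take square roots. Since $\tau\leq1$, we get
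$$\big(\sqrt{1-p}-\tau\big)\|G\|\leq\sqrt{\beta_j}\,\|\mathbf 1_V\nabla g\|+\varepsilon\sqrt p+N^{-(j+1)/2}.$$
If $j=1$, then $p\leq1/2$ and $\tau\leq1/2$. If $j\geq2$, then $p\leq1/N$. So for $N$ large, depending only on $\kappa$,
$$\sqrt{1-p}-\tau\geq c_0:=\min\Big(\frac15,\frac{1-\kappa^{-1/2}}2\Big),\qquad\|G\|\geq(1-\varepsilon)\sqrt{\nu(A)}\geq\frac{N^{-j/2}}2 .$$
Using $p\leq N^{1-j}$, we deduce
$$N^{j/2}\sqrt{\beta_j}\,\|\mathbf 1_V\nabla g\|\geq\frac{c_0}2-N^{(1-\sqrt\kappa)/2}-N^{-1/2}.$$
The right hand side does not depend on $j$ and tends to $c_0/2$ as $N\to\infty$. It is thus at least $2N^{-1/2}$ for $N$ large, which is the desired bound.
\end{proof}

\section{Proofs of Section \ref{seclower}}\label{applower}

\noindent\textbf{Proof of Lemma \ref{lemarm}}
\begin{proof}
Put $F=g\circ\varphi-g(0)$ and $\Phi=|\nabla g|\circ\varphi$, so that $F(T)=0$ and $|F'|\leq\Phi\,|\varphi'|$. Note that $\pi((0,t])=a^\theta t^{1-\theta}/(1-\theta)$. Define
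$$F_1(t)=-\int_t^TF'\,\mathbf 1_{[\sigma,T]\setminus J},\qquad F_2(t)=-\int_t^TF'\,\mathbf 1_{[\sigma,T]\cap J}.$$
Then $F=F_1+F_2$ on $[\sigma,T]$. If $\sigma\leq a$, this holds on all of $(0,T]$, because $F$ is constant on $[0,a]$. Since $\theta\leq1/2$, in all cases
\begin{equation}\label{eqsplit}
\int F^2d\pi\leq\int(F_1+F_2)^2d\pi+2a^\theta\sigma^{1-\theta}\,\mathbf 1_{a<\sigma}\,\Osc^2(g).
\end{equation}

An integration by parts gives $\int F_1^2d\pi=-\frac2{1-\theta}\int tF_1F_1'\,d\pi$. The Cauchy--Schwarz inequality then yields Hardy's inequality, and with \eqref{eqspeed} we obtain
$$\int F_1^2d\pi\leq\frac4{(1-\theta)^2}\int t^2(F_1')^2d\pi\leq\frac{\lambda^2}{(1-\theta)^2}\,\beta(\sigma)\int_{J^c}\Phi^2d\pi .$$

If $\sigma\geq u$, then $F_2=0$. Otherwise $\beta(u)\leq\beta(\sigma)$, $F_2$ vanishes on $[u,T]$, and
$$F_2^2\leq\frac{\theta\beta(u)}u\int_J\Phi^2dt\leq\frac{\theta\beta(u)}u\Big(\frac ua\Big)^\theta\int_J\Phi^2d\pi .$$
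Multiplying by $\pi((0,u])$, we get in both cases
$$\int F_2^2d\pi\leq\frac\theta{1-\theta}\,\beta(\sigma)\int_J\Phi^2d\pi .$$
The triangle inequality in $\mathbb L^2(\pi)$ and the Cauchy--Schwarz inequality in $\mathbb R^2$ now give $\int(F_1+F_2)^2d\pi\leq q\,\beta(\sigma)\int\Phi^2d\pi$. Together with \eqref{eqsplit}, this proves the lemma.
\end{proof}

\end{document}
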